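\documentclass{article}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb R}
\def\cD{\mathcal D}
\def\cV{\mathcal V}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\raf}[1]{(\ref{#1})}
\newcommand{\proof}{\noindent {\bf Proof}.~~}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Generating the Vertices and Extreme Directions of Leontief and Generalized Flow Polyhedra with Few or Generic Side Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study polyhedra $P=\{x\ge 0:~Ax=b,~Bx=d\}$ in which $Ax=b$ has a \emph{q-Horn} sign pattern and the side constraints $Bx=d$ are arbitrary. The q-Horn systems include Leontief systems (at most one positive entry per column, $b\ge0$) and generalized flow systems (at most two non-zero entries per column). We show that the vertices and extreme directions of $P$ can be generated jointly in incremental polynomial time whenever the side constraints add a bounded amount of degeneracy, however degenerate $Ax=b$ may be. This covers any fixed number of side constraints, and any number of side inequalities with generic right-hand sides. For cones specified by the sign patterns allowed in a column, every case that is not q-Horn is as hard as vertex enumeration for general polytopes. As an application, we answer a question of Boros, Elbassioni, Gurvich and Tiwary \cite{BEGT08}: the extreme directions of the negative cycles polyhedron, that is, the zero cycles together with the $2$-cycles, can be generated in incremental polynomial time. In contrast, deciding whether a $2$-cycle exists is NP-complete.

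{\bf Keywords:}
Vertex enumeration, extreme direction, degeneracy, Leontief system, generalized flow, side constraint, q-Horn formula, negative cycles.
\end{abstract}

\section{Introduction}
Let $P=\{x\in\RR^n:~Mx=c,~x\ge0\}$ be a polyhedron given by rational data of encoding length $L$. We write $\cV(P)$ for its set of vertices and $\cD(P)$ for its set of extreme directions, each scaled so that its coordinates sum to one. The \emph{vertex enumeration} problem asks for a list of $\cV(P)\cup\cD(P)$. As the list may be exponentially long, running time is measured against both input and output. An algorithm has \emph{incremental time} $f(L,t)$ if, for every $t\ge0$, within $f(L,t)$ steps it has either printed $t+1$ distinct elements or printed all of them and stopped. If $f$ is a polynomial, we speak of \emph{incremental polynomial time}; the total time is then polynomial in the input and the output. No algorithm with polynomial total time is known for general polytopes (see e.g. \cite{KP03}).

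\medskip

The difficulty lies in degeneracy. For simple polyhedra, pivoting solves the problem \cite{D83,AF92}, while perturbation and the other standard methods can take superpolynomial time on degenerate inputs \cite{ABS97}. Efficient algorithms are known for some degenerate classes: network polyhedra and their duals \cite{P94}, $0/1$-polytopes \cite{BL98,FHMMM26}, simplicial polytopes \cite{BFM98}, polytopes of bounded branch-width \cite{RS14}, and covering polyhedra of totally unimodular $0/1$-matrices \cite{EM17}. Systems with two non-zero entries per column were treated in \cite{ADP03} under the assumption that the polyhedron is simple.

A single additional constraint can change the picture. Boros, Elbassioni, Gurvich and Tiwary \cite{BEGT08} studied the polyhedron $P(G,w)$ of circulations of weight $-1$ in a weighted digraph. Strengthening \cite{KBBEG08}, they proved that generating its vertices is NP-hard even if all of them are $0/1$-vectors. They also characterized its extreme directions, and asked whether these can be generated efficiently for every graph. The directions are the vertices of a polytope, a hyperplane section of the normalized circulation cone, so the question was a proposed route to the hardness of vertex enumeration for polytopes.

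\medskip

We show that the answer is positive, and that it depends neither on the integrality of network flows nor on there being just one side constraint. What matters is a condition on signs, the q-Horn condition of Boros, Crama and Hammer \cite{BCH90}. Given any polyhedron and a q-Horn subsystem of its equations, let $\delta$ be the largest amount by which the degeneracy of a vertex exceeds the degeneracy due to the subsystem. Our main result (Theorem \ref{t4}) generates $\cV(P)\cup\cD(P)$ in incremental time $(L+t)^{O(\delta+1)}$. The bound is polynomial, for example, for
\begin{itemize}
\item generalized flows, flows in directed hypergraphs, and occupation measures of Markov decision processes, with a fixed number of arbitrary side constraints;
\item the same polyhedra with any number of side inequalities whose right-hand sides are generic, such as multicommodity flows with generic capacities.
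\end{itemize}
By \cite{BEGT08}, the directions cannot be left out of the output, even for $\delta=0$, unless P$=$NP. We also show that no other restriction on the signs in a column helps: in the sense of Section \ref{s4}, every class of cones that is not q-Horn contains a copy of every cone (Theorem \ref{t5}). Section \ref{s5} returns to $P(G,w)$.

\medskip

The algorithm walks on the graph of $P$, as in \cite{P94}, and finds the edges at each vertex by backtracking on supports. In the backtracking algorithms of \cite{RT75,BL98}, every partial solution that is kept extends to a full one. We allow dead ends, and instead make sure that every partial solution kept is determined by $O(\delta+1)$ solutions already found. The idea of bounding the number of partial supports by a power of the output appears, for bounded branch-width, in the work of Reimers and Stougie \cite{RS14}.

\section{Polyhedra with a q-Horn subsystem}\label{s1}
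Let $A$ be an $m\times n$ matrix and $B$ a $k\times n$ matrix. We consider
\begin{equation}\label{eP}
P=\{x\in\RR^n:~Ax=b,~Bx=d,~x\ge0\},\qquad M=\begin{pmatrix}A\\B\end{pmatrix},
\end{equation}
where all data are rational. For a set $S$ of columns, $A_S$ and $x_S$ denote the restrictions to $S$. Call the system $Ax=b$ \emph{q-Horn} if, after multiplying some equations by $-1$, its rows can be partitioned into sets $H$ and $Q$ such that:
\begin{description}
\item[(Q1)] every column has either exactly one positive entry in $H$ and no non-zero entry in $Q$, or no positive entry in $H$ and at most two non-zero entries in $Q$;
\item[(Q2)] $b_i\ge 0$ for all $i\in H$.
\end{description}
The number of negative entries in $H$ and the magnitudes of all entries are unrestricted. A matrix $A$ is q-Horn if $Ax=0$ is. If we read rows as Boolean variables and columns as clauses, this is the definition of a q-Horn formula \cite{BCH90}.

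As for formulas \cite{BCH90,BCHS94}, the property is recognized by linear programming. It holds if and only if some $\beta\in[0,1]^m$ satisfies
\begin{equation}\label{eLP}
\sum_{i:\,a_{ij}>0}\beta_i+\sum_{i:\,a_{ij}<0}(1-\beta_i)\le1\ \mbox{ for all }j,\qquad (\beta_i-\tfrac12)\,b_i\ge0\ \mbox{ for all }i.
\end{equation}
Indeed, negating row $i$ corresponds to replacing $\beta_i$ by $1-\beta_i$, so we may assume $\beta\ge\frac12$. Then $H=\{i:\beta_i>\frac12\}$ and $Q=\{i:\beta_i=\frac12\}$ satisfy (Q1) and (Q2). For the converse, take $\beta=1$ on $H$ and $\beta=\frac12$ on $Q$. From now on we assume that the signs have been adjusted and the partition is known.

When $Q=\emptyset$ we get the Leontief systems (see \cite{V68}). They describe flows in directed hypergraphs with one head per arc and non-negative demands, and the occupation measures of discounted Markov decision processes. When $H=\emptyset$ we get flows with gains in directed or bidirected graphs. In this case capacities $x_j\le u_j$ are allowed too: add the equation $x_j+s_j=u_j$, and substitute $u_j-s_j$ for $x_j$ in one of the two rows containing it. A side \emph{inequality} is brought to the form \raf{eP} by a slack variable, whose column in $A$ is zero.

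\medskip

Let $v$ be a vertex of $P$ with support $S$, so that the columns of $M_S$ are linearly independent. The degeneracy of $v$ is $\rank M-|S|$. We define its \emph{residual degeneracy} as
\begin{equation}\label{edelta}
\delta(v)=(\rank M-|S|)-(\rank A-\rank A_S),
\end{equation}
and let $\delta(P)$ be the maximum of $\delta(v)$ over all vertices, or $0$ if $P=\emptyset$. If $A$ has no rows, this is ordinary degeneracy.

\begin{proposition}\label{p1}
Always $0\le\delta(P)\le k$. If every side constraint is an inequality, written with its own slack variable, then $\delta(P)=0$ for all $d$ outside a union of at most $2^n$ hyperplanes of $\RR^k$, which depend only on $A$, $b$ and $B$.
\end{proposition}
\proof
Consider the affine spaces $F=\{Bx:~Ax=b\}$ and $F_S=\{B_Sz:~A_Sz=b\}\subseteq F$. If $S$ is the support of a vertex $v$, then $d\in F_S$, and
$$
\dim F=\rank M-\rank A,\qquad \dim F_S=|S|-\rank A_S .
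$$
Hence $\delta(v)=\dim F-\dim F_S$, which lies between $0$ and $k$. If $\delta(v)>0$, then $F_S$ is a proper affine subspace of $\RR^k$ containing $d$. There are at most $2^n$ sets $S$.
\qed

For instance, if the right-hand sides of the inequalities are drawn independently and uniformly from sets of at least $2^n/\epsilon$ numbers each, then $\delta(P)=0$ with probability at least $1-\epsilon$. The system $Ax=b$ is not perturbed, and $P$ may remain highly degenerate.

\section{Structure of the extreme directions and edges}\label{s2}
Let $A$ be q-Horn. For a row $i$ put
$$
\begin{array}{lll}
N_i=\{j:~a_{ij}>0\}, & \nu_i=1, & \mbox{if } i\in H,\\[1mm]
N_i=\{j:~a_{ij}\ne0\}, & \nu_i=2, & \mbox{if } i\in Q.
\end{array}
$$
With this notation, (Q1) reads
\begin{equation}\label{ecol}
\sum_{i:\,j\in N_i}\frac1{\nu_i}\le1\qquad\mbox{for every column }j.
\end{equation}
For a set $I$ of columns, let $R(I)$ be the set of rows of $A$ with a non-zero entry in $I$. We begin with the cone
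\begin{equation}\label{eC}
C=\{x\in\RR^n:~Ax=0,~Bx=0,~x\ge0\}.
\end{equation}
Part (i) of the next theorem is a form of the familiar fact that $k$ constraints on a Markov decision process call for at most $k$ randomizations \cite{R89}.

\begin{theorem}\label{t1}
Let $A$ be q-Horn, let $\delta=\rank M-\rank A$, and let $S$ be the support of an extreme direction $h$ of $C$. Put $s_i=|N_i\cap S|$. Then:
\begin{itemize}
\item[(i)] $s_i\ge\nu_i$ for all $i\in R(S)$, and $\sum_{i\in R(S)}(s_i-\nu_i)\le2(\delta+1)$.
\item[(ii)] There is a non-empty set $S_0\subseteq S$ of size at most $\delta+1$ with the following property: if $S_0\subseteq I\subseteq S$, and $N_i\cap S\subseteq I$ for all $i\in R(I)$, then $I=S$.
\end{itemize}
\end{theorem}
\proof
As $h$ is extreme, $\rank M_S=|S|-1$. The row space of $M$ is spanned by the rows of $A$ and $\delta$ further rows, so
\begin{equation}\label{erank}
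|R(S)|\ \ge\ \rank A_S\ \ge\ |S|-\delta-1 .
\end{equation}
Since $Ah=0$, every row in $R(S)$ has both a positive and a negative entry in $S$, which gives $s_i\ge\nu_i$. Summing \raf{ecol} over $j\in S$ and using \raf{erank}, we get
$$
\sum_{i\in R(S)}\frac{s_i-\nu_i}{\nu_i}\ \le\ |S|-|R(S)|\ \le\ \delta+1 .
$$
As $\nu_i\le2$, this proves (i).

For (ii), form a digraph on $S$ with an arc $(j,j')$ whenever some row $i$ has $a_{ij}\ne0$ and $j'\in N_i$. Call a strongly connected component a \emph{source} if no arc enters it from another component.

\begin{claim}\label{cl1}
There are at most $\delta+1$ sources.
\end{claim}
\proof
For $i\in R(S)$, the set $N_i\cap S$ is non-empty, and any two of its elements are joined by arcs in both directions. So it lies in a single component, which we say \emph{owns} row $i$. Summing \raf{ecol} over the columns of a component $X$ and using $s_i\ge\nu_i$, we see that $X$ owns at most $|X|$ rows.

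Suppose that $X$ is a source. A column $j\in S$ with a non-zero entry in a row owned by $X$ has an arc into $X$, and so belongs to $X$. Thus the rows of $A_S$ owned by $X$ vanish outside $X$. They are orthogonal to $h_X\ne0$, and hence have rank at most $|X|-1$.

Adding over all components, we find that $\rank A_S$ is at most $|S|$ minus the number of sources. The claim follows from \raf{erank}.
\qed

Let $S_0$ consist of one column from each source. Every column of $S$ is reachable from $S_0$. No arc leaves a set $I$ as in (ii), so $I=S$.
\qed

The next theorem says that the edges at a vertex of $P$ are described by a cone of the same kind, in which only $\delta(v)$ independent side constraints survive.

\begin{theorem}\label{t2}
Let $Ax=b$ be q-Horn, and let $v$ be a vertex of the polyhedron \raf{eP}. One can compute in polynomial time a q-Horn matrix $A'$ and a matrix $B'$ with
$$
\rank\begin{pmatrix}A'\\B'\end{pmatrix}-\rank A'=\delta(v),
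$$
and a linear isomorphism from $C_v=\{z\ge0:~A'z=0,~B'z=0\}$ onto the cone of feasible directions of $P$ at $v$.
\end{theorem}
\proof
Let $S$ be the support of $v$ and $Z$ its complement. Put $\Lambda=\{y\in\RR^m:~y^TA_S=0\}$, and let $\Lambda_H$ and $\Lambda_Q$ consist of the vectors of $\Lambda$ supported in $H$ and in $Q$, respectively.

\begin{claim}\label{cl2}
We have $\Lambda=\Lambda_H\oplus\Lambda_Q$. Moreover, $\Lambda_H$ is closed under taking coordinatewise absolute values.
\end{claim}
\proof
Let $y\in\Lambda$. Let $y'$ agree with $y$ on $H$ and vanish on $Q$, and put $u=|y'|$. We first show that $u^TA_j\le0$ for every column $A_j$ with $j\in S$. This is clear if $A_j$ has no positive entry in $H$. If it has one, in row $i$, then by (Q1) the equation $y^TA_j=0$ reads
$$
y_ia_{ij}=\sum_{l\in H\setminus\{i\}}y_l\,|a_{lj}|,
$$
and the triangle inequality gives $u^TA_j\le0$.

On the other hand, $\sum_{j\in S}(u^TA_j)v_j=u^Tb\ge0$ by (Q2). As $v_S>0$, it follows that $u^TA_j=0$ for all $j\in S$, that is, $u\in\Lambda_H$.

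It remains to show that $y'\in\Lambda$. Let $j\in S$. If $A_j$ has a positive entry in $H$, then it vanishes on $Q$, so $y'^TA_j=y^TA_j=0$. Otherwise all terms of $u^TA_j=0$ have the same sign, so each of them is zero, and again $y'^TA_j=0$.
\qed

\begin{claim}\label{cl3}
Each of $\Lambda_H$ and $\Lambda_Q$ has a basis of vectors with pairwise disjoint supports. For $\Lambda_H$ these vectors can be chosen non-negative.
\end{claim}
\proof
Any subspace is spanned by its non-zero vectors of minimal support, and such a vector is determined by its support up to a scalar. By Claim \ref{cl2}, in $\Lambda_H$ we may take them non-negative. If the supports of two of them, $y$ and $y'$, intersect, then $\min(y,y')=\frac12(y+y'-|y-y'|)$ is a vector of $\Lambda_H$ whose support is the intersection. By minimality the two supports coincide. This proves the claim for $\Lambda_H$.

For $\Lambda_Q$, join two rows of $Q$ whenever some column in $S$ is non-zero in both. Each equation defining $\Lambda_Q$ involves at most two coordinates, and these lie in one connected component. So $\Lambda_Q$ is a direct sum of subspaces, one for each component. Within a component any coordinate determines the others, so each summand has dimension at most one.
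\qed

Let the rows of a matrix $Y$ be the vectors of these two bases, each scaled to have first non-zero entry $1$. Up to the order of its rows, $Y$ is the reduced row echelon form of any basis of $\Lambda$, so Gaussian elimination finds it.

Put $A'=YA_Z$, and divide its rows into $H'$ and $Q'$ according to the two bases. A positive entry in a row of $H'$ requires a positive entry of the same column of $A$ in the support of the corresponding basis vector. The same holds for non-zero entries and $Q'$. As the supports are disjoint, $A'$ inherits \raf{ecol} and is q-Horn.

Next let the rows of $\widetilde Y$ be a basis of $\{y:~y^TM_S=0\}$, and put $B'=\widetilde YM_Z$. The rows of $A'$ lie in the row space of $B'$. The kernels of $Y$ and $\widetilde Y$ are the column spaces of $A_S$ and $M_S$, so
$$
\rank A'=\rank A-\rank A_S,\qquad \rank B'=\rank M-|S| .
$$
By \raf{edelta}, the difference is $\delta(v)$.

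Finally, the cone of feasible directions at $v$ is $\{x:~Mx=0,~x_Z\ge0\}$. A vector $x_Z$ extends to a solution of $Mx=0$ exactly when $B'x_Z=0$. The extension is unique, because the columns of $M_S$ are independent. This extension is the required isomorphism.
\qed

\section{Generating all vertices and extreme directions}\label{s3}

\begin{theorem}\label{t3}
Let $A$ be q-Horn and $\delta=\rank M-\rank A$. The extreme directions of the cone \raf{eC} can be generated in incremental time $(L+t)^{O(\delta+1)}$.
\end{theorem}
\proof
Put $\ell=5(\delta+1)$. For a set $J$ of columns, the polytope $\{x\in C:~x_J=0,~\sum_jx_j=1\}$ has as its vertices exactly the elements of $\cD(C)$ that vanish on $J$. By linear programming we can therefore find such an element in polynomial time, or decide that none exists. The same is true if we also require a given coordinate to be positive. Whenever the algorithm finds an extreme direction for the first time, it prints it.

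The algorithm searches a forest. A node is a quadruple $(I,J,K,R)$, where $I$ and $J$ are disjoint sets of \emph{accepted} and \emph{rejected} columns, $K\subseteq I$ is a set of at most $\ell$ \emph{marked} columns, and $R\subseteq R(I)$ is a set of \emph{processed} rows. The roots are the quadruples $(S_0,\emptyset,S_0,\emptyset)$ with $1\le|S_0|\le\delta+1$. A node is visited as follows.

\begin{description}
\item[Step 1.] For each $g\in K$, look for $r^g\in\cD(C)$ with $r^g_J=0$ and $r^g_g>0$. If this fails for some $g$, leave the node. Otherwise call the node \emph{live}.
\item[Step 2.] If $R=R(I)$, look for an element of $\cD(C)$ with support contained in $I$, and leave the node.
\item[Step 3.] Otherwise, let $i$ be the first row in $R(I)\setminus R$, and let $W=N_i\setminus(I\cup J)$. For each $T\subseteq W$ with $|T|\le\ell$, put
$$
K'=\left\{\begin{array}{ll}K,&\mbox{if }|N_i\cap(I\cup T)|=\nu_i,\\ K\cup T,&\mbox{otherwise.}\end{array}\right.
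$$
If $|K'|\le\ell$, visit the child $(I\cup T,~J\cup(W\setminus T),~K',~R\cup\{i\})$.
\end{description}
Each step down the forest processes a new row, so the depth is at most $m$. The theorem is a consequence of three claims.

\begin{claim}\label{cl4}
Every extreme direction of $C$ is found.
\end{claim}
\proof
Let $h\in\cD(C)$ have support $S$. Start at the root given by the set $S_0$ of Theorem \ref{t1}(ii), and always choose $T=W\cap S$. Along this path $I\subseteq S$ and $J\cap S=\emptyset$. Since $h$ itself meets the requirements of Step 1, that step never fails.

We check that the size limits in Step 3 are respected. When row $i$ is processed, $|N_i\cap(I\cup T)|=s_i$. If $i\in H$, then $|T|\le s_i$. If $i\in Q$, then $|T|\le s_i-1$, because $i\in R(I)$ means that $I$ already meets $N_i$. In both cases
$$
|T|\le s_i-\nu_i+1.
$$
If $s_i=\nu_i$, then $|T|\le1$ and nothing is marked. Otherwise $|T|\le2(s_i-\nu_i)$. By Theorem \ref{t1}(i), at most $4(\delta+1)$ columns outside $S_0$ are ever marked. So $|T|\le\ell$ and $|K'|\le\ell$ throughout.

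The path therefore reaches a node with $R=R(I)$. There $N_i\cap S\subseteq I$ for all $i\in R(I)$, and hence $I=S$. The only extreme direction with support in $S$ is $h$, so Step 2 finds it.
\qed

\begin{claim}\label{cl5}
Let $(I,J,K,R)$ be any node. If $x\in C$ is zero on $J$ and positive on $K$, then $x$ is positive on $I$.
\end{claim}
\proof
At a root, $I=K$. Assume the claim for a node $(I,J,K,R)$, and let $x$ satisfy the hypothesis for the child defined by a row $i$ and a set $T$. The sets of rejected and marked columns only grow, so $x$ is positive on $I$. We must show that it is positive on $T$. This is immediate if $T$ is empty or marked. So suppose that $T\ne\emptyset$ and $|N_i\cap(I\cup T)|=\nu_i$.

Choose $j\in I$ with $a_{ij}\ne0$. Since $x_j>0$ and $Ax=0$, there is a column $j'$ with $x_{j'}>0$ and $a_{ij}a_{ij'}<0$.

If $i\in H$, then $N_i\cap(I\cup T)=T$ is a single column. Hence $a_{ij}<0$ and $j'\in N_i$. If $i\in Q$, then $j,j'\in N_i$, the set $T$ is again a single column, and $N_i\cap(I\cup T)=\{j\}\cup T$. In either case, all columns of $N_i$ outside $I\cup T$ are rejected at the child, and $x$ vanishes on them. It follows that $T=\{j'\}$.
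\qed

\begin{claim}\label{cl6}
As long as at most $t$ extreme directions have been found, the number of live nodes visited is at most $n^{\delta+1}(m+1)\,t^{\ell}$.
\end{claim}
\proof
For a live node $(I,J,K,R)$, let $U$ be the support of $\sum_{g\in K}r^g$. This vector lies in $C$, vanishes on $J$, and is positive on $K$. By Claim \ref{cl5},
$$
I\subseteq U\qquad\mbox{and}\qquad J\cap U=\emptyset .
$$
Consequently the choice made at each step of the path leading to the node was $T=W\cap U$. The node is thus determined by its root, its depth and $U$. There are at most $n^{\delta+1}$ roots and $m+1$ depths. The set $U$ is the union of the supports of between $1$ and $\ell$ directions already found, which leaves at most $t^\ell$ possibilities.
\qed

Every visited node is a root or a child of a live node. A live node examines at most $(n+1)^\ell$ sets $T$, and the other work at a node is polynomial in $L$. The time bound now follows from Claim \ref{cl6}.
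\qed

We can now prove the main result.

\begin{theorem}\label{t4}
Let $P$ be given by \raf{eP}, where $Ax=b$ is q-Horn and $Bx=d$ is arbitrary. Then $\cV(P)\cup\cD(P)$ can be generated in incremental time
$$
(L+t)^{O(\delta(P)+1)} .
$$
The value of $\delta(P)$ need not be known in advance.
\end{theorem}
\proof
Find a vertex of $P$ by linear programming, or conclude that $P=\emptyset$. For each vertex $v$ found, in turn, construct the cone $C_v$ of Theorem \ref{t2} and apply Theorem \ref{t3} to it. The extreme directions of $C_v$ correspond to the edges of $P$ at $v$. As soon as one of them is produced, follow the edge. If it is bounded, we obtain a vertex of $P$. Otherwise we obtain an extreme direction, since the recession cone of a face of $P$ is a face of the recession cone of $P$. Print the result if it is new.

All vertices are reached, because the vertices and bounded edges of a pointed polyhedron form a connected graph. To see that a given $r\in\cD(P)$ is reached, minimize over $P$ the sum of the coordinates outside the support of $r$. The recession cone of the optimal face is the ray spanned by $r$. Being pointed and unbounded, this face has an unbounded edge, whose direction must be $r$.

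Suppose that at most $t$ elements have been printed. Then at most $t$ cones have been started. Distinct edges at the same vertex lead to distinct elements of $\cV(P)\cup\cD(P)$, so each cone has produced at most $t$ directions. Each cone has size polynomial in $L$. By Theorem \ref{t3}, the time spent on $C_v$ is at most $(L+t)^{O(\delta(v)+1)}$, and the bound follows.
\qed

\begin{corollary}\label{c1}
(i) Fix $k$. If a system $Mx=c$ becomes q-Horn after deleting at most $k$ equations, then for a non-empty $P=\{x\ge0:~Mx=c\}$ both $\cD(P)$ and $\cV(P)\cup\cD(P)$ can be generated in incremental polynomial time.

(ii) Let $Ax=b$ be q-Horn and let $B$ have any number of rows. For all rational $d$ outside a finite union of hyperplanes, the vertices and extreme directions of $\{x\ge0:~Ax=b,~Bx\le d\}$ can be generated jointly in incremental polynomial time, with an exponent that is an absolute constant.
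\end{corollary}
\proof
In (i), find the equations to be deleted by testing \raf{eLP} for every choice of at most $k$ of them. Both parts then follow from Proposition \ref{p1} and Theorem \ref{t4}. For $\cD(P)$ alone, apply Theorem \ref{t3} to the recession cone.
\qed

Here is one more example for (i). The elementary flux modes of a network of irreversible reactions are the extreme directions of a cone whose rows are the metabolites and whose columns are the reactions \cite{GK04}. They can be generated in incremental polynomial time if, after a fixed number of metabolites are disregarded, every reaction has at most one product. The same holds with substrates in place of products.

\section{All other sign patterns are as hard as the general problem}\label{s4}
We now consider arbitrary restrictions on the signs in a column, allowing several kinds of rows. Fix a number $s$ of row \emph{types}. A \emph{pattern} is a vector $\pi=(p_1,q_1,\ldots,p_s,q_s)$ of non-negative integers, and a \emph{template} $\Gamma$ is any set of patterns. A matrix \emph{conforms} to $\Gamma$ if its rows can be given types so that every column fits some $\pi\in\Gamma$. Here a column fits $\pi$ if, for each $\tau$, it has at most $p_\tau$ positive and at most $q_\tau$ negative entries in rows of type $\tau$.

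Call $\Gamma$ q-Horn if some $\beta\in[0,1]^s$ satisfies
$$
\varphi_\pi(\beta)=\sum_{\tau=1}^s\bigl(p_\tau\beta_\tau+q_\tau(1-\beta_\tau)\bigr)\le1\qquad\mbox{for all }\pi\in\Gamma .
$$
For $s=1$ there are three maximal q-Horn templates: at most one positive entry, at most one negative entry, and at most two non-zero entries. The same linear program was used to classify satisfiability problems in \cite{BCHS94} and integer feasibility problems in \cite{KM16}.

\begin{theorem}\label{t5}
Let $\Gamma$ be a fixed template.
\begin{itemize}
\item[(i)] If $\Gamma$ is q-Horn, then for matrices $A$ conforming to $\Gamma$ the extreme directions of $\{x\ge0:~Ax=0\}$ can be generated in incremental polynomial time.
\item[(ii)] Otherwise, given any rational matrix $D$, one can construct in polynomial time a matrix $A$ conforming to $\Gamma$ such that $\{x\ge0:~Ax=0\}$ is obtained from $\{z\ge0:~Dz=0\}$ by repeating coordinates. Hence the problem in (i) is polynomially equivalent to vertex enumeration for arbitrary polytopes.
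\end{itemize}
\end{theorem}
\proof
In case (i), give each row the value $\beta_\tau$ of its type. This satisfies \raf{eLP}, so Theorem \ref{t3} applies.

In case (ii), compactness of $[0,1]^s$ gives a finite subset of $\Gamma$ that is not q-Horn. So we may assume that $\Gamma$ is finite and $\min_\beta\max_\pi\varphi_\pi(\beta)>1$. By linear programming duality, some rational convex combination of the functions $\varphi_\pi$ exceeds $1$ on all of $[0,1]^s$. Clearing denominators, we get patterns $\pi^1,\ldots,\pi^r\in\Gamma$, not necessarily distinct, with
\begin{equation}\label{edual}
\sum_{\tau=1}^s\min\Bigl\{\sum_{u=1}^rp^u_\tau,\ \sum_{u=1}^rq^u_\tau\Bigr\}
=\min_\beta\sum_{u=1}^r\varphi_{\pi^u}(\beta)\ >\ r .
\end{equation}

Take $r$ nodes, and give node $u$ exactly $p^u_\tau$ positive and $q^u_\tau$ negative \emph{slots} of each type $\tau$. Match as many positive slots as possible to negative slots of the same type, and regard each matched pair as an edge; loops and parallel edges are allowed. By \raf{edual} there are more edges than nodes. So some connected component contains a spanning tree and two further edges $e$ and $e'$. All of this depends only on $\Gamma$.

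Let $D$ have $m$ rows. For each column $j$ of $D$, take $m$ copies of the spanning tree. For $i<m$, join the positive slot of $e'$ in copy $i$ to the negative slot of $e'$ in copy $i+1$. The result is a tree $T_j$, in which the two slots of $e$ are still unused in every copy.

The columns of $A$ are the nodes of all the trees $T_j$. Its rows are of two kinds.
\begin{itemize}
\item Each edge of $T_j$ gives a row of the type of that edge, with entry $+1$ at the node of its positive slot and $-1$ at the node of its negative slot.
\item Each row $i$ of $D$ gives a row of the type of $e$. For every $d_{ij}\ne0$, this row has the entry $d_{ij}$ in copy $i$ of $T_j$, at the node holding the slot of $e$ whose sign is that of $d_{ij}$.
\end{itemize}
Each slot is used at most once, so $A$ conforms to $\Gamma$. The rows of the first kind say that all variables of $T_j$ have a common value $z_j$. The rows of the second kind then say that $Dz=0$.

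Finally, the cone over any polytope takes the form $\{z\ge0:~Dz=0\}$ in slack coordinates. Conversely, the extreme directions of such a cone are the vertices of a polytope.
\qed

\section{The negative cycles polyhedron}\label{s5}
Let $G=(V,E)$ be a digraph with node-arc incidence matrix $A$ and rational arc weights $w$, and let
$$
P(G,w)=\{y\in\RR^E:~Ay=0,~w^Ty=-1,~y\ge0\}.
$$
Cycles are directed and simple. A \emph{$2$-cycle} is a pair consisting of a negative and a positive cycle whose union contains no third cycle. By \cite[Theorem 1]{BEGT08}, the vertices of $P(G,w)$ correspond to the negative cycles. The extreme directions of $\{y\ge0:~Ay=0,~w^Ty=0\}$, which form $\cD(P(G,w))$, correspond to the zero-weight cycles and the $2$-cycles.

The matrix $A$ is q-Horn and there is one side constraint. Theorems \ref{t3} and \ref{t4} thus extend to all graphs the statement that \cite[Proposition 1]{BEGT08} gives for the graphs of one reduction.

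\begin{corollary}\label{c2}
For every digraph $G$ and all rational weights $w$, both $\cD(P(G,w))$ and $\cV(P(G,w))\cup\cD(P(G,w))$ can be generated in incremental polynomial time.
\end{corollary}

If $S$ is a negative cycle, then $\rank A_S=|S|-1$ and $\rank M=\rank A+1$. So $\delta(P(G,w))=0$. Since generating $\cV(P(G,w))$ is NP-hard \cite{KBBEG08,BEGT08}, Theorem \ref{t4} does not hold for $\cV(P)$ alone, unless P$=$NP.

It was suggested in \cite{BEGT08} that NP-hardness of generating the $2$-cycles would carry over to the vertices of polytopes. The $2$-cycles are indeed hard to generate, as we show next. But the zero cycles are vertices of the same polytope, and by Corollary \ref{c2} the hardness disappears once they are counted in the output.

\begin{proposition}\label{p2}
Deciding whether $(G,w)$ has a $2$-cycle is NP-complete, even if one arc has weight $-1$, one has weight $+1$, and all others have weight $0$.
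\end{proposition}
\proof
A proposed $2$-cycle is checked by listing up to three cycles of the union \cite{RT75}, so the problem is in NP. We reduce from the following NP-complete problem \cite{FHW80}: given a digraph with distinct nodes $s_1,t_1,s_2,t_2$, are there node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?

Take two copies $G'$ and $G''$ of the digraph, and add the four arcs
$$
f_1=(t_1',s_1''),\qquad e_1=(t_1'',s_1'),\qquad f_2=(t_2'',s_2'),\qquad e_2=(t_2',s_2'').
$$
Set $w(e_1)=-1$ and $w(e_2)=1$, and give every other arc weight $0$. The arcs $f_1,e_2$ lead from $G'$ to $G''$, and $e_1,f_2$ lead back.

A negative cycle uses $e_1$ and avoids $e_2$. As it crosses between the copies equally often in both directions, it uses $f_1$ and avoids $f_2$. It therefore consists of $e_1$, $f_1$ and an $s_1$-$t_1$ path in each copy. Likewise, a positive cycle consists of $e_2$, $f_2$ and an $s_2$-$t_2$ path in each copy.

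If the disjoint paths exist, using them in both copies gives a negative and a positive cycle with no common node, hence a $2$-cycle. If they do not exist, then any negative cycle and any positive cycle share a node $x'$ in $G'$ and a node $x''$ in $G''$. Go from $x'$ to $x''$ along the negative cycle and return along the positive one. This closed walk avoids $e_1$ and $e_2$, so it contains a cycle of weight zero. Hence the pair is not a $2$-cycle.
\qed

Our results do not settle vertex enumeration for general polytopes, where $\delta$ can grow linearly with the number of equations. They show that, unless P$=$NP, an NP-hard family of polytopes must have unbounded residual degeneracy with respect to any q-Horn subsystem that can be found efficiently. In particular, such a family cannot be obtained from flows, generalized flows or Leontief systems by adding a fixed number of constraints.

\begin{thebibliography}{99}

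\bibitem{ADP03}
S.~D. Abdullahi, M.~E. Dyer, and L.~G. Proll, \emph{Listing vertices of simple polyhedra associated with dual LI(2) systems}, Discrete Mathematics and Theoretical Computer Science (DMTCS 2003), LNCS 2731, 2003, 89--96.

\bibitem{ABS97}
D.~Avis, D.~Bremner, and R.~Seidel, \emph{How good are convex hull algorithms?}, Comput. Geom. \textbf{7} (1997), 265--301.

\bibitem{AF92}
D.~Avis and K.~Fukuda, \emph{A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra}, Discrete Comput. Geom. \textbf{8} (1992), 295--313.

\bibitem{BCH90}
E.~Boros, Y.~Crama, and P.~L. Hammer, \emph{Polynomial-time inference of all valid implications for Horn and related formulae}, Ann. Math. Artif. Intell. \textbf{1} (1990), 21--32.

\bibitem{BCHS94}
E.~Boros, Y.~Crama, P.~L. Hammer, and M.~Saks, \emph{A complexity index for satisfiability problems}, SIAM J. Comput. \textbf{23} (1994), 45--49.

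\bibitem{BEGT08}
E.~Boros, K.~Elbassioni, V.~Gurvich, and H.~R. Tiwary, \emph{Characterization of the vertices and extreme directions of the negative cycles polyhedron and hardness of generating vertices of $0/1$-polyhedra}, arXiv:0801.3790, 2008.

\bibitem{BFM98}
D.~Bremner, K.~Fukuda, and A.~Marzetta, \emph{Primal-dual methods for vertex and facet enumeration}, Discrete Comput. Geom. \textbf{20} (1998), 333--357.

\bibitem{BL98}
M.~R. Bussieck and M.~E. L\"ubbecke, \emph{The vertex set of a $0/1$-polytope is strongly $\mathcal P$-enumerable}, Comput. Geom. \textbf{11} (1998), 103--109.

\bibitem{D83}
M.~E. Dyer, \emph{The complexity of vertex enumeration methods}, Math. Oper. Res. \textbf{8} (1983), 381--402.

\bibitem{EM17}
K.~Elbassioni and K.~Makino, \emph{Enumerating vertices of $0/1$-polyhedra associated with $0/1$-totally unimodular matrices}, arXiv:1707.03914, 2017.

\bibitem{FHMMM26}
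J.~Fink, P.~Hlad\'ik, A.~Merino, O.~Mi\v{c}ka, and T.~M\"utze, \emph{Faster and simpler traversal of $0/1$-polytopes}, arXiv:2607.17590, 2026.

\bibitem{FHW80}
S.~Fortune, J.~Hopcroft, and J.~Wyllie, \emph{The directed subgraph homeomorphism problem}, Theoret. Comput. Sci. \textbf{10} (1980), 111--121.

\bibitem{GK04}
J.~Gagneur and S.~Klamt, \emph{Computation of elementary modes: a unifying framework and the new binary approach}, BMC Bioinformatics \textbf{5} (2004), article 175.

\bibitem{KP03}
V.~Kaibel and M.~E. Pfetsch, \emph{Some algorithmic problems in polytope theory}, arXiv:math/0202204, 2002.

\bibitem{KBBEG08}
L.~Khachiyan, E.~Boros, K.~Borys, K.~Elbassioni, and V.~Gurvich, \emph{Generating all vertices of a polyhedron is hard}, Discrete Comput. Geom. \textbf{39} (2008), 174--190.

\bibitem{KM16}
K.~Kimura and K.~Makino, \emph{Trichotomy for integer linear systems based on their sign patterns}, Discrete Appl. Math. \textbf{200} (2016), 67--78.

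\bibitem{P94}
J.~S. Provan, \emph{Efficient enumeration of the vertices of polyhedra associated with network LP's}, Math. Programming \textbf{63} (1994), 47--64.

\bibitem{RT75}
R.~C. Read and R.~E. Tarjan, \emph{Bounds on backtrack algorithms for listing cycles, paths, and spanning trees}, Networks \textbf{5} (1975), 237--252.

\bibitem{RS14}
A.~C. Reimers and L.~Stougie, \emph{Polynomial time vertex enumeration of convex polytopes of bounded branch-width}, arXiv:1404.5584, 2014.

\bibitem{R89}
K.~W. Ross, \emph{Randomized and past-dependent policies for Markov decision processes with multiple constraints}, Oper. Res. \textbf{37} (1989), 474--477.

\bibitem{V68}
A.~F. Veinott, Jr., \emph{Extreme points of Leontief substitution systems}, Linear Algebra Appl. \textbf{1} (1968), 181--194.

\end{thebibliography}

\end{document}
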